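# Closing the Channels: Mixup's Optimal Loss in a Narrow Last Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher, Meng and Papyan (2024) showed that mixup arranges last-layer features in channels between classes. Their theory takes the classifier to be a simplex, which needs $d\ge C-1$ dimensions for $C$ classes. Four dimensions are known to be necessary and sufficient for fitting all two-class labels exactly when $C$ is large, but this leaves open how good an approximate fit can be. We determine the optimal loss below that threshold in their bias-free, class-balanced unconstrained features model. Suppose that $k$ examples are mixed, with $k$ fixed and weights from a fixed law such as a Beta or Dirichlet distribution. Without weight decay, the optimal cross-entropy in dimension $d<2k$ is
$$\left(1-\frac{\lfloor d/2\rfloor}{k}\right)\log C+O(1).$$
Ordinary mixup in three dimensions therefore incurs half the loss of uniform guessing as $C\to\infty$, even when every mixture is 99 to 1. For weight decay $\tau$ with $\log C\ll\log(1/\tau)\le C^{o(1)}$, the leading term has $\lfloor (d-1)/2\rfloor$ in place of $\lfloor d/2\rfloor$. The lower bounds hold for all classifiers and come from a density version of Radon's theorem with control on the coefficients. Explicit constructions match them.

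## 1 Introduction

Take a network that assigns inputs to one of $C\ge3$ equally likely classes. It computes a feature $h\in\mathbb R^d$ and applies a classifier $W\in\mathbb R^{C\times d}$ with rows $w_1,\dots,w_C$. Its loss on a target probability vector $y$ is
$$\operatorname{CE}(Wh,y)=\log\sum_{c=1}^C e^{\langle w_c,h\rangle}-\langle y,Wh\rangle .$$
Uniform guessing has loss $\log C$.

With one-hot targets, trained classifiers tend to a simplex equiangular tight frame (ETF), as part of the phenomenon of Neural Collapse (Papyan et al., 2020). The usual setting for its analysis is the *unconstrained features model*, in which each feature is a free variable (Mixon et al., 2020; Fang et al., 2021). Although a simplex occupies $C-1$ dimensions, small loss needs only two: the vertices of a convex polygon already fit all one-hot targets.

### 1.1 Mixup

Mixup (Zhang et al., 2018) trains on convex combinations of examples and of their labels. We allow any fixed number $k$ of examples in a mixture. Draw classes $i_1,\dots,i_k$ independently and uniformly, and independently draw a probability vector $\lambda\in\mathbb R^k$. The target is $y=\sum_a\lambda_a\mathbf 1_{i_a}$, where $\mathbf 1_c$ is the one-hot vector of $c$. Throughout, we assume that
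$$\mathbb E\log\frac1{\min_a\lambda_a}<\infty. \tag{1}$$
Every Beta law, every Dirichlet law and every fixed positive weight vector satisfies (1).

We study the optimal value
$$\mathcal L_d(\tau)=\inf_{W,h}\ \mathbb E\left[\operatorname{CE}(Wh,y)+\frac\tau2\|h\|^2\right]+\frac\tau2\|W\|_F^2, \tag{2}$$
where $h$ is any measurable function of $(i_1,\dots,i_k,\lambda)$. Standard training is the case $k=1$. The case $k=2$ is the model of Fisher et al. (2024), whose two decay parameters reduce to $\tau=\sqrt{\lambda_W\lambda_H}$ on rescaling $W$ and $h$. The value (2) is at least the mean entropy $\mathcal H$ of the targets, and $\mathcal H\le\log k$.

Constants in $O(\cdot)$ depend only on $k$ and the law of $\lambda$.

### 1.2 Problem Statement

Fisher et al. (2024) solve (2) for $k=2$, assuming that $d\ge C-1$ and that $W$ is a simplex ETF. Every pair of classes receives a channel, along which the prediction follows the mixing weight.

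Cyclic polytopes provide such channels in dimension four, and for large $C$ no smaller dimension fits every mixture (Gale, 1963; Zucchet et al., 2026). The classical obstruction, however, concerns exact fitting. It does not say whether the average loss in three dimensions stays bounded or approaches that of guessing. We therefore ask:

> *When the last layer is too narrow to give every mixture a channel, what is the smallest loss that any classifier can reach?*

### 1.3 Contributions

**Lower Bounds.** We bound (2) from below for every $d<2k$, with no assumption on the shape of the classifier. Without weight decay, the bound is sharp up to an additive constant. Its leading coefficient is the same for all mixing laws satisfying (1). In even dimensions we prove a stronger bound that applies unless the decay is as small as $\exp(-C^{\Omega(1)})$.

**Matching Constructions.** We attain these bounds with classifiers that rank the classes. The prediction identifies the highest-ranked classes in a mixture and leaves the others at chance level.

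**Consequence for Wide Networks.** A sufficiently deep linear head, with decay inversely proportional to its depth, selects a classifier of rank exactly $2k$ for large $C$. This holds at every width of at least $2k$.

### 1.4 Results Summary

Table 1 specializes Theorems 3.1 and 3.2 to ordinary mixup. Section 2 gives the constructions, Section 3 states the theorems, and Appendix A completes their proofs.

*Table 1: Limit of $\mathcal L_d(\tau)/\log C$ as $C\to\infty$. "Small decay" means $\log C\ll\log(1/\tau)\le C^{o(1)}$.*

| Training | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| No mixup, zero or small decay | 1 | 0 | 0 | 0 |
| Mixup, zero decay | 1 | 1/2 | 1/2 | 0 |
| Mixup, small decay | 1 | 1 | 1/2 | 0 |

## 2 Constructions

In each construction, the feature is the coefficient vector of a polynomial. Unused dimensions can be filled with zeros, and a constant added to all logits has no effect.

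### 2.1 Fitting all classes in dimension $2k$

We begin with a quantitative form of the cyclic polytope construction. Put $t_c=c/C$.

**Lemma 2.1.** *Let $J$ be a nonempty set of at most $r\le k$ classes, and let $|\beta_j|\le B$ for $j\in J$. There is a polynomial $g$ of degree at most $2r$, with coefficients $O(BC^{3r})$, such that $g(t_j)=\beta_j$ for $j\in J$ and $g(t_c)\le-B$ for $c\notin J$.*

*Proof.* Let $g_0$ be the Lagrange interpolant of the values $\beta_j$. The absolute values of its coefficients sum to at most $B'=Br(2C)^{r-1}$. Set
$$g(t)=g_0(t)-(B+B')\,C^{2r}\prod_{j\in J}(t-t_j)^2 .$$
For $c\notin J$, the product at $t_c$ is at least $C^{-2r}$, and $g_0(t_c)\le B'$. ∎

Take $w_c=(t_c,\dots,t_c^{2k})$. Apply the lemma with $r=k$, with $J$ the support of $y$, and with $\beta_j=\log\max(y_j,1/C)$ and $B=2\log C$. Then $\sum_c e^{g(t_c)}\le1+(k+1)/C$, so
$$\mathbb E\operatorname{CE}\le\mathcal H+\frac{k+1}C,\qquad \|W\|_F^2\le2kC,\qquad\|h\|=O(C^{3k}\log C). \tag{3}$$

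### 2.2 Identifying $r$ classes in dimension $2r$

Let $1\le r<k$ and $M=2r\log C\ge2$. Take $w_c=(M^c,M^{2c},\dots,M^{2rc})$. Given a mixture, sort $i_1,\dots,i_k$ and let $J$ be the set of classes in the top $r$ places. Use the logits $g(M^c)$, where
$$g(t)=-\log C\prod_{j\in J}\left(1-t/M^j\right)^2 .$$

The logits vanish on $J$. Off $J$, the product is at least $(1-1/M)^{2r}\ge1-1/\log C$, so the logit is at most $1-\log C$. Hence $\sum_ce^{g(M^c)}\le r+e$. A mixed class outside $J$ is smaller than every member of $J$, so its logit is at least $-\log C$.

By symmetry, each $i_a$ lies in $J$ with probability at least $r/k$, independently of $\lambda$. Therefore
$$\mathcal L_{2r}(0)\le\left(1-\frac rk\right)\log C+\log(r+e). \tag{4}$$

### 2.3 Reducing the norms with one more dimension

The weights in Section 2.2 are exponentially large. To reduce them, let $1\le r<k$ and $1\le m\le C$. Assign each class a level $\ell(c)\in\{1,\dots,m\}$, with at most $2C/m$ classes per level. Now put $M=C^{3r+1}$ and
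$$w_c=M^{\ell(c)}\,(1,t_c,\dots,t_c^{2r})\in\mathbb R^{2r+1}.$$

If two of $i_1,\dots,i_k$ have the same level, take $h=0$. This has probability at most $k^2/m$. Otherwise, let $J$ consist of the $r$ mixed classes of highest level, and let $\ell_0$ be the lowest level in $J$. Apply Lemma 2.1 with $\beta_j=M^{-\ell(j)}\log C$ and $B=M^{-\ell_0}\log C$.

The logits $M^{\ell(c)}g(t_c)$ equal $\log C$ on $J$ and are negative elsewhere, so their exponentials sum to at most $(r+1)C$. The other mixed classes have level below $\ell_0$, so their logits have size $O(C^{3r}\log C/M)=O(1)$. The same symmetry argument gives
$$\mathbb E\operatorname{CE}\le\left(1-\frac rk+\frac{k^2}m\right)\log C+O(1),\qquad\|W\|_F^2=O(C^{6km}),\qquad\|h\|=O(1). \tag{5}$$

## 3 Unconstrained features model in low dimension

### 3.1 Theoretical characterization of the optimal loss

**Theorem 3.1.** *Assume (1), and let $1\le d<2k$.*

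*1) **General Mixing:***
$$\mathcal L_d(0)=\left(1-\frac{\lfloor d/2\rfloor}k\right)\log C+O(1).$$

*2) **Default Mixup:** If $k=2$, $\lambda_1$ is uniform on $[0,1]$ and $d\in\{2,3\}$, then for every $C\ge3$,*
$$\tfrac12\log C-1.8\ \le\ \mathcal L_d(0)\ \le\ \tfrac12\log C+1.4 .$$

**Theorem 3.2.** *Assume (1), let $0<\tau\le1$, and put $r=\lfloor(d-1)/2\rfloor$.*

*1) **Lower Bound:** If $1\le d<2k$, then*
$$\mathcal L_d(\tau)\ge\left(1-\frac rk\right)\log C-O\!\left(\log\log\frac C\tau\right).$$

*2) **Upper Bound:** If $1\le d<2k$ and $\tau\le C^{-6k-2}$, then*
$$\mathcal L_d(\tau)\le\left(1-\frac rk\right)\log C+O\!\left(1+\frac{\log^2C}{\log(1/\tau)}\right).$$

*3) **At the Threshold:** If $d\ge2k$ and $\tau\le C^{-6k-2}$, then $\mathcal L_d(\tau)=\mathcal H+O(1/C)$.*

Both theorems are proved in Appendices A.1–A.4.

**Interpretation of Theorems.** Consider mixtures with weights $0.99$ and $0.01$ in dimension three. One might hope to predict the dominant class, leave the other at chance, and pay about $0.01\log C$. Theorem 3.1 shows that the cost is $\frac12\log C-O(1)$. Up to a constant, nothing beats the construction of Section 2.2, whose features do not depend on $\lambda$ at all. For default mixup with $C=1000$, the loss exceeds $1.65$ in three dimensions, whereas its infimum in four dimensions is below $0.5$.

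Theorem 3.2 shows that the very large weights of Section 2.2 cannot be avoided. In an even dimension $d<2k$, improving the leading coefficient over that of dimension $d-1$ requires $\tau\le\exp(-C^{\Omega(1)})$. In particular, a planar mixup classifier with polynomially small decay beats guessing by only $O(\log\log C)$.

### 3.2 Training with a deep linear head

Low dimensions also matter in wide models, because depth penalizes rank. Replace the logits by $W_L\cdots W_2h$, with $h$ and all hidden layers of dimension at least $2k$, and minimize
$$\mathbb E\operatorname{CE}(W_L\cdots W_2h,y)+\frac\kappa L\left(\mathbb E\|h\|^2+\sum_{l=2}^L\|W_l\|_F^2\right). \tag{6}$$

**Corollary 3.3.** *Assume (1), and fix $\kappa>0$. There are constants $C_0$ and $K$, depending only on $k$, $\kappa$ and the law of $\lambda$, such that for $C\ge C_0$ and $L\ge K\log C$, every global minimizer of (6) has $\operatorname{rank}W_L=2k$.*

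The proof is in Appendix A.5. For ordinary mixup the optimal classifier then has rank four, so the ETF assumption fails in this model however wide it is.

## 4 Related work

Fisher et al. (2024) introduced (2) for $k=2$ and derived its optimal features for an ETF classifier. Liu et al. (2023) computed the entropy floor of the mixup loss. Chidambaram and Ge (2024) study mixtures of more than two examples in connection with calibration.

The closest result to ours is due to Zucchet et al. (2026). For $C\ge2k+2$, they show that a softmax layer can represent all uniform distributions on $k$ classes exactly when $d\ge2k$. Their proof uses the classical theory of neighborly polytopes (Gale, 1963), which Grivas et al. (2024) had applied to sigmoid outputs. We claim no novelty for this threshold or for the idea of Section 2.1. Our contribution is the optimal average loss at each dimension below it.

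Limits on low-rank softmax layers are known as the softmax bottleneck (Yang et al., 2018). Zhao et al. (2024) give conditions under which sparse soft labels can be fitted at their entropy. In the language of exponential families, Rauh (2013) studies the worst-case divergence over all targets, and Montúfar and Rauh (2014) study its average under Dirichlet priors on the whole simplex.

For one-hot labels, Jiang et al. (2024) and Alcala et al. (2026) analyze Neural Collapse with $d<C-1$. Garrod et al. (2026) show that large depth selects a rank-two polygon within a structured class of max-margin solutions. Corollary 3.3 gives a corresponding rank for mixup in a regularized model.

Our proofs use paths of low crossing number (Chazelle and Welzl, 1989), the counting of complete partite hypergraphs (Erdős, 1964), and random sampling in the manner of Clarkson and Shor (1989). Rapidly stretched point sets, like that of Section 2.2, are a familiar source of extremal examples (Bukh et al., 2011). We are not aware of an earlier form of Lemma A.1 or of the two loss formulas.

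## 5 Conclusion

For a fixed mixing law satisfying (1), we have determined the unregularized mixup loss in each dimension $d<2k$ up to an additive constant. Each pair of dimensions removes a fraction $1/k$ of the loss of guessing. Small weight decay delays every step but the last by one dimension.

These results concern the training objective with balanced classes and no bias. A bias can be absorbed into one extra dimension, so the lower bound of Theorem 3.1(1) holds with bias after replacing $\lfloor d/2\rfloor$ by $\lceil d/2\rceil$. Apart from Theorem 3.1(2), our constants are large, and the statements should be read as asymptotic in $C$. We leave open the exact coefficient in even dimensions when $\log(1/\tau)=C^\beta$ with $0<\beta<1$.

## References

- Alcala, Andreeva, Kobzar, Mixon, Na, Sule and Xie (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.
- Bukh, Matoušek and Nivasch (2011). Lower bounds for weak epsilon-nets and stair-convexity. *Israel J. Math.*
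- Chazelle and Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*
- Chidambaram and Ge (2024). On the limitations of temperature scaling for distributions with overlaps. arXiv:2306.00740.
- Clarkson and Shor (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*
- Dai, Karzand and Srebro (2021). Representation costs of linear neural networks: analysis and design. *NeurIPS*.
- Erdős (1964). On extremal problems of graphs and generalized graphs. *Israel J. Math.*
- Fang, He, Long and Su (2021). Exploring deep neural networks via layer-peeled model. *PNAS*.
- Fisher, Meng and Papyan (2024). Pushing boundaries: mixup's influence on neural collapse. *ICLR*. arXiv:2402.06171.
- Gale (1963). Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.*
- Garrod, Keating and Thrampoulidis (2026). The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087.
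- Grivas, Vergari and Lopez (2024). Taming the sigmoid bottleneck. arXiv:2310.10443.
- Jiang et al. (2024). Generalized neural collapse for a large number of classes. *ICML*.
- Liu, Wang, Guo and Mao (2023). Over-training with mixup may hurt generalization. arXiv:2303.01475.
- Mixon, Parshall and Pi (2020). Neural collapse with unconstrained features. arXiv:2011.11619.
- Montúfar and Rauh (2014). Scaling of model approximation errors and expected entropy distances. *Kybernetika*.
- Papyan, Han and Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
- Rauh (2013). Optimally approximating exponential families. *Kybernetika*.
- Yang, Dai, Salakhutdinov and Cohen (2018). Breaking the softmax bottleneck. *ICLR*.
- Zhang, Cissé, Dauphin and Lopez-Paz (2018). mixup: beyond empirical risk minimization. *ICLR*.
- Zhao, Behnia, Vakilian and Thrampoulidis (2024). Implicit geometry of next-token prediction. arXiv:2408.15417.
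- Zucchet, Lee and Linderman (2026). Language models suffer from a curse of ambiguity. arXiv:2608.15448.

## A Theoretical Model

We first prove a geometric lemma (A.1). We then use it to limit how many classes of a random mixture can receive high probability (A.2), which gives the lower bounds (A.3).

### A.1 A Radon lemma with controlled coefficients

A *dependency* of a set of vectors is a family $(z_v)$ of reals with $\sum_vz_vv=0$. A *transversal* of sets $P_1,\dots,P_s$ consists of one element from each.

**Lemma A.1.** *For each $s\ge1$ there is a constant $A$ with the following property. Let $0<\varepsilon\le\frac14$, $0<\rho\le1$, $\Gamma\ge1$ and $n\ge(\Gamma/(\varepsilon\rho))^A$. Let $P_1,\dots,P_s$ be disjoint sets of $n$ vectors in $\mathbb R^{2s}$, any $2s$ of the $sn$ vectors being linearly independent. Assume that either*

*(a) every vector has last coordinate $1$, or*

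*(b) the determinant of any $2s$ of the vectors has absolute value in $[1,e^\Gamma]$.*

*Let $\mathcal B$ be a family of at least $\rho n^s$ transversals. Then there are $T\in\mathcal B$, vectors $p\in T$ and $p'\notin T$, and a dependency $z$ that is positive exactly on $T$ and satisfies*
$$\|z-\mathbf 1_p+\mathbf 1_{p'}\|_1\le\varepsilon .$$

In case (a), this implies that some simplex of $\mathcal B$ meets the convex hull of the remaining points close to one of its own vertices.

*Proof.* Constants in this proof depend only on $s$. Put $m=\lceil(\Gamma/(\varepsilon\rho))^{A'}\rceil$. We choose $A'$ large, and then $A$ large in terms of $A'$. Since $\Gamma/(\varepsilon\rho)\ge4$, these choices absorb all constant factors.

**Step 1: Separated blocks.** Chazelle and Welzl (1989) proved that any $n$ points in $\mathbb R^D$, for fixed $D\ge2$, can be ordered so that every hyperplane avoiding them separates $O(n^{1-1/D})$ consecutive pairs. Order each $P_a$ in this way. Cut it into blocks of $m$ consecutive vectors, discarding fewer than $m$.

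Choose a block $Q_a$ of each $P_a$, independently and uniformly. Call the choice *separated* if, for each $a$, every linear hyperplane spanned by $2s-1$ vectors of the other chosen blocks has all of $Q_a$ strictly on one side. Such a hyperplane avoids $P_a$ by linear independence, and it does not depend on the choice of $Q_a$. So separation fails with probability at most
$$s(sm)^{2s-1}\,\frac{O(n^{1-1/(2s)})}{\lfloor n/m\rfloor}=O\!\left(m^{2s}n^{-1/(2s)}\right).$$
The expected density of $\mathcal B$ in $Q_1\times\dots\times Q_s$ is at least $\rho-sm/n$. For large $A$, some separated choice therefore has density at least $\rho/2$. Fix it.

Call a set $S$ *standard* if it has three vectors in one of these blocks, called its *triple*, and two in each other block. It has $2s+1$ elements, so it carries a nonzero dependency that is unique up to scale. By Cramer's rule, $|z_v|$ is proportional to $|\det(S\setminus\{v\})|\ne0$. Moreover,
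$$\text{the two coefficients in each block other than that of the triple have opposite signs.} \tag{7}$$
Indeed, take a nonzero linear functional vanishing on the other $2s-1$ vectors of $S$. By separation it has the same sign on the two vectors in question, and applying it to the dependency gives (7).

**Step 2: Marked sets.** A *marked set* $(S,p,q)$ consists of a standard set $S$, a vector $q$ of its triple and a vector $p\in S\setminus\{q\}$, such that the dependency normalized by $z_p=1$ satisfies
$$\|z\|_\infty\le4s,\qquad|z_q|\ge e^{-\Gamma}.$$
We claim that any collection of three distinct vectors from each block contains a marked set.

**Case (b).** Take any standard subset. Let $p$ have the coefficient of largest absolute value, and let $q\ne p$ belong to the triple.

**Case (a).** We first find a standard subset whose dependency can be scaled so that $\|z\|_\infty\le2$ and $z_q=1$ for some $q$ in its triple. Choose a standard subset $S$ and $v\in S$ to maximize $|\det(S\setminus\{v\})|$. If $v$ is in the triple, take $q=v$.

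Otherwise, let $v'$ be the unused vector of the collection in the block of $v$, and obtain $S'$ from $S$ by replacing $v$ with $v'$. By maximality, the dependencies $z$ of $S$ and $z'$ of $S'$, normalized by $z_v=z'_{v'}=1$, both have sup norm $1$. Pick $x$ in their common triple. Exchanging $v$ and $v'$ if necessary, assume $|z_x|\le|z'_x|$. Then $z-(z_x/z'_x)z'$ has sup norm at most $2$ and coefficient $1$ at $v$. It is supported on $(S\cup S')\setminus\{x\}$, a standard set whose triple contains $v$. Take this set and $q=v$.

In case (a), the coefficients of a dependency sum to zero. Hence some $p\ne q$ has $1/(2s)\le|z_p|\le2$. Dividing by $z_p$ proves the claim.

**Step 3: Two similar marked sets.** Call a standard set *full* if all its transversals belong to $\mathcal B$. Draw three vectors from each block, independently and uniformly. Applying Jensen's inequality once per block shows that all $3^s$ resulting transversals lie in $\mathcal B$ with probability at least $(\rho/2)^{3^s}$. A repetition occurs with probability at most $3s/m$. A given standard set is contained in the draw with probability at most $(3/m)^{2s+1}$. By Step 2, the number of full marked sets is at least
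$$\left((\rho/2)^{3^s}-3s/m\right)(m/3)^{2s+1}.$$

Put $\delta=\varepsilon/(18s^2)$. For each full marked set, record:

- the set $S\setminus\{p\}$, the vector $q$ and the block of $p$;
- the integers $\lfloor z_v/\delta\rfloor$ for $v\in S\setminus\{p\}$;
- the sign of $z_q$ and the integer $\lfloor\delta^{-1}\log|z_q|\rfloor$.

There are $O(m^{2s}\Gamma\delta^{-2s-1})$ possible records. For large $A'$, two distinct full marked sets $(S,p,q)$ and $(S',p',q)$ share a record. In particular, $p$ and $p'$ are distinct vectors of one block.

**Step 4: Subtraction.** Let $z$ and $z'$ be their normalized dependencies. Put $t=z_q/z'_q$, so that $|t-1|\le2\delta$, and let $z^*=z-tz'$. Then $z^*_p=1$, $z^*_{p'}=-t$ and $z^*_q=0$. Each of the other $2s-1$ coefficients has absolute value at most $\delta+8s\delta$. Thus
$$\|z^*-\mathbf 1_p+\mathbf 1_{p'}\|_1\le18s^2\delta=\varepsilon .$$

The dependency $z^*$ is supported on $S^*=(S\cup S')\setminus\{q\}$. Whether or not $p$ was in the triple of $S$, the set $S^*$ is standard and its triple contains $p$ and $p'$. It is full, because each of its transversals lies in $S$ or in $S'$.

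If necessary, replace $(z^*,p,p')$ by $(-z^*,p',p)$, so that the third vector of this triple has a negative coefficient. Then $p$ is the only vector of the triple with a positive coefficient. By (7), the positive coefficients form a transversal of $S^*$, which belongs to $\mathcal B$. ∎

### A.2 Bounding the number of identifiable classes

Fix $W$, and write $X_a=w_{i_a}$. Associate with each feature $h$ the affine function
$$f_h(x)=\langle x,h\rangle-\log\left(\frac1C\sum_{c}e^{\langle w_c,h\rangle}\right).$$
For a uniformly random row $X$ we have $\mathbb Ee^{f_h(X)}=1$. Consequently
$$f_h(X)\le\log C,\qquad\mathbb P\big(f_h(X)\ge t\big)\le e^{-t}, \tag{8}$$
and by definition
$$\operatorname{CE}(Wh,y)=\log C-\sum_a\lambda_af_h(X_a). \tag{9}$$

Let $\mathcal F=\{f_h:\|h\|\le R\}$, where $1\le R\le\infty$, and let $0<\eta\le1$. Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Define the *exposure* of position $a$ by
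$$U_a=\sup_{f\in\mathcal F}\left\{f(X_a)-\eta\max_{b\le k}f(X_b)_-\right\}.$$
It measures how far class $i_a$ can be raised above chance, with a charge for pushing any mixed class below chance. Since $f_0=0$, we have $0\le U_a\le\log C$. Let $U_{(s)}$ denote the $s$-th largest exposure.

**Lemma A.2.** *The following bounds hold with constants depending only on $k$.*

*(a) If $s\le k$ and $d\le2s-1$, then $\mathbb EU_{(s)}=O(\log(2/\eta))$.*

*(b) If $s\le k-1$, $d=2s$ and $\max_c\|w_c\|\le R<\infty$, then $\mathbb EU_{(s)}=O\big(\log(2\log(CR)/\eta)\big)$.*

*Proof.* Let $u_0\le u\le\log C$, where $u_0\ge10$ is a constant large enough that $n=\lfloor e^{u/4}/(2s^2)\rfloor\ge2$. In case (b), also fix a row $x_0$, which represents the value of $X_{s+1}$.

Call a tuple of rows $(x_1,\dots,x_s)$ *exposed* if each $a\le s$ has a *witness* $f\in\mathcal F$ with
$$f(x_a)>u+\eta N,\qquad N=\max_bf(x_b)_- . \tag{10}$$
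Here $b$ ranges over $1,\dots,s$ in case (a) and over $0,\dots,s$ in case (b). Fix one witness for each position of each exposed tuple. Let $\rho$ be the probability that $s$ independent uniform rows are exposed. By exchangeability and a union bound,
$$\mathbb P(U_{(s)}>u)\le\binom ks\rho, \tag{11}$$
where in case (b) we take the row $x_0$ that maximizes $\rho$. We may assume $\rho>0$.

**Step 1: Sampling.** Draw $s$ independent samples of $n$ independent uniform rows each, regarding repeated rows as different sample points. Let $\mathcal B$ consist of the exposed transversals whose $s$ witnesses are all below $u/4$ at every sample point outside the transversal. By (8), a given transversal belongs to $\mathcal B$ with probability at least $\rho(1-s^2ne^{-u/4})\ge\rho/2$. Fix an outcome with $|\mathcal B|\ge\rho n^s/2$.

**Step 2: General position.** We move each sample point $x$ to a point $\tilde x$, changing the value of every witness by at most $1$, and attach to it a vector $v_x\in\mathbb R^{2s}$.

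**Case (a).** Pad with zeros so that $d=2s-1$. There are finitely many witnesses, so any sufficiently small generic perturbation will do. Set $v_x=(\tilde x,1)$, $\Gamma=1$ and $\varepsilon=\eta/4$.

**Case (b).** Put $G=(sn+1)^d$ and $M=dGR$. Choose vectors $v_x\in\mathbb Z^d$ one at a time, each within sup-distance $G$ of $M(x-x_0)$ and outside every subspace spanned by at most $d-1$ earlier vectors. This is possible because there are fewer than $G$ such subspaces, and each contains at most $G^{d-1}$ points of a grid with $G$ points per side. Set $\tilde x=x_0+v_x/M$. Then $\|\tilde x-x\|\le1/R$ and $\|v_x\|\le3RM$.

The determinants are nonzero integers of absolute value at most $(3RM)^d$. As $n\le C$, hypothesis (b) of Lemma A.1 holds with $\Gamma=O(\log(CR))$. Set $\varepsilon=\eta/(4\log C)$.

**Step 3: Applying Lemma A.1.** Suppose that $n\ge(2\Gamma/(\varepsilon\rho))^A$. The lemma gives $T\in\mathcal B$, $p\in T$ and a dependency $z$ of the vectors $v_x$. Let $f$ be the witness of $p$ in $T$, and let $N$ be as in (10).

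Since $f$ is affine, $\sum_xz_xf(\tilde x)$ equals $0$ in case (a). In case (b) it equals $f(x_0)\sum_xz_x$, which is at most $\varepsilon(\log C+N)\le1+\varepsilon N$. As $\|z\|_1\le3$, both cases give
$$\sum_xz_xf(x)\le4+\varepsilon N .$$

On the other hand, $z_p\ge\frac34$. The other coefficients on $T$ are positive and sum to at most $\varepsilon$. Off $T$, the coefficients are nonpositive with total absolute value at most $\frac54$, and $f<u/4$. Hence
$$\sum_xz_xf(x)\ge\tfrac34(u+\eta N)-\varepsilon N-\tfrac5{16}u .$$
Since $2\varepsilon\le\eta/2$, the two bounds imply $\frac7{16}u\le4$. This contradicts $u\ge10$.

It follows that
$$\rho<\frac{2\Gamma}\varepsilon\,n^{-1/A}=O\!\left(\frac\Gamma\varepsilon\,e^{-u/(4A)}\right).$$
Use this in (11), together with the trivial bound $1$, and integrate over $0\le u\le\log C$. We obtain $\mathbb EU_{(s)}=O(\log(\Gamma/\varepsilon))$, which proves both claims. ∎

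### A.3 Proof of Theorems 3.1(1) and 3.2

Condition on $\lambda$, and put $\eta=\min_a\lambda_a$. For $f\in\mathcal F$, let $N=\max_bf(X_b)_-$. Then $f(X_a)_+\le U_a+\eta N$ for every $a$, and $\sum_a\lambda_af(X_a)_-\ge\eta N$. Therefore
$$\sum_a\lambda_af(X_a)\le\sum_a\lambda_aU_a .$$
The exposures depend on $\lambda$ only through $\eta$, and they are exchangeable. So the right side has mean $\frac1k\mathbb E\sum_aU_a$, whatever the weights are. Also $\sum_aU_a\le(s-1)\log C+kU_{(s)}$. By (9), any features of norm at most $R$ satisfy
$$\mathbb E[\operatorname{CE}\mid\lambda]\ge\left(1-\frac{s-1}k\right)\log C-\mathbb E[U_{(s)}\mid\lambda]. \tag{12}$$

**Theorem 3.1(1).** Take $R=\infty$ and $s=\lfloor d/2\rfloor+1\le k$. Apply Lemma A.2(a) in (12), and average over $\lambda$ using (1). This is the lower bound. The upper bound is (4), or $W=0$ when $d=1$.

**Theorem 3.2(1).** For odd $d$, use $\mathcal L_d(\tau)\ge\mathcal L_d(0)$. For $d=2s$, we have $s\le k-1$ and $r=s-1$. Put $R=\sqrt{2\log C/\tau}$. If $\|W\|_F>R$, the objective exceeds $\log C$ and there is nothing to prove. Replacing a feature of norm greater than $R$ by zero lowers the objective. We may thus apply (12) and Lemma A.2(b). Since $\log(CR)=O(\log(C/\tau))$, averaging over $\lambda$ gives the claim.

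**Theorem 3.2(2).** If $r=0$, take $W=0$ and $h=0$. Otherwise use (5) with
$$m=\min\left\{C,\left\lfloor\frac{\log(1/\tau)}{6k\log C}\right\rfloor\right\}\ge1 .$$
The penalty is then $O(1)$, and $(\log C)/m=O(1+\log^2C/\log(1/\tau))$.

**Theorem 3.2(3).** Combine (3) with $\mathcal L_d(\tau)\ge\mathcal H$. ∎

### A.4 Proof of Theorem 3.1(2)

The upper bound is (4), since $\log(1+e)<1.4$. For the lower bound, take $d=3$ and define
$$\phi(t)=\sup_hf_h\big(tX_1+(1-t)X_2\big),\qquad V=\sup_h\min\{f_h(X_1),f_h(X_2)\}.$$
The function $\phi$ is convex and at most $\log C$ on $[0,1]$. The expression under its supremum is affine in $t$ and concave in $h$, so the minimax theorem gives $\min_{[0,1]}\phi=V$. Bounding $\phi$ by the chords on either side of its minimizer gives $\int_0^1\phi\le\frac12(\log C+V)$. By (9), it suffices to prove that $\mathbb EV\le3.6$.

Among $n\ge4$ points in $\mathbb R^3$, at most $4n$ pairs can be strictly cut off from the rest by a plane. To see this, perturb the points into general position, which preserves strict separations, and let their convex hull have $v$ vertices. A cut-off pair of vertices is an edge, because the vertices in an open half-space induce a connected subgraph. There are at most $3v$ edges. Any other point lies in the hull of four vertices, and its partner in a cut-off pair must be one of those four. The total is at most $3v+4(n-v)\le4n$.

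Now draw $j\ge1$ further independent uniform rows. By (8), the pair $X_1,X_2$ can be cut off from them with probability at least $\mathbb E(1-e^{-V})^j$. By exchangeability and the count above, this probability is at most $\min\{1,8/(j+1)\}$. Since $V=\sum_{j\ge1}(1-e^{-V})^j/j$,
$$\mathbb EV\le\sum_{j=1}^7\frac1j+\sum_{j\ge8}\frac8{j(j+1)}=\frac{363}{140}+1<3.6 .\qquad∎$$

### A.5 Proof of Corollary 3.3

Minimizers exist, because optimizing out $h$ leaves a continuous coercive function of the matrices. Let $Z$ be the random logit vector. Define its rank as that of $\mathbb E[ZZ^\top]$, and let $\sigma_j^2$ be the nonzero eigenvalues of this matrix.

The least penalty in (6) among factorizations of a realizable $Z$ is $\kappa\sum_j\sigma_j^{2/L}$. This is the standard representation cost of a linear network (see Dai et al., 2021). The lower bound follows from Hölder's inequality for Schatten quasi-norms and the AM–GM inequality, and splitting the singular value decomposition evenly attains it.

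Put $\gamma=1/(8k+2)$. The logits in (3) have rank at most $2k$ and singular values at most $C^{O(1)}$. For large $K$, the optimal value is therefore at most
$$\mathcal H+\frac{k+1}C+2k\kappa(1+\gamma). \tag{13}$$

Cross-entropy is $\sqrt2$-Lipschitz in the logits, so deleting the $j$-th singular component raises its mean by at most $\sqrt2\sigma_j$. At a minimizer this forces $\kappa\sigma_j^{2/L}\le\sqrt2\sigma_j$. Hence, for large $K$,
$$\sigma_j^{2/L}\ge(\kappa/\sqrt2)^{2/(L-2)}\ge1-\gamma .$$

If $Z$ had rank above $2k$, the objective would be at least $\mathcal H+(2k+1)\kappa(1-\gamma)$. This exceeds (13) once $(k+1)/C<\kappa/2$. If $Z$ had rank below $2k$, Theorem 3.1 would give a loss of at least $\frac1k\log C-O(1)$, which also exceeds (13) for large $C$. So $Z$ has rank $2k$.

Finally, projecting the columns of $W_L$ orthogonally onto the range of $\mathbb E[ZZ^\top]$ preserves the logits almost surely. It lowers the penalty unless the columns already lie in that range. Hence $\operatorname{rank}W_L=2k$. ∎
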